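# Unsupervised Risk Estimation from Hidden, Dependent Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many views are needed to estimate a classifier's risk from unlabeled data when the views are dependent. Each logit is a sum of contributions from $n$ views, whose dependence given the label has degree $\Delta$. The estimator sees only the logits, and knows neither the views nor the pattern of their dependence. For two overlapping classes, error $\epsilon$ is attainable if and only if $n$ is at least of order $\Delta\log^2(1/\epsilon)$. With $m$ unlabeled samples and $n=\Delta(\log m)^\beta$ views, the minimax error is $m^{-1/2+1/\beta+o(1)}$ if $\beta>2$, and $m^{-o(1)}$ otherwise. The threshold $\beta=2$ is the same for every fixed number of classes. The upper bounds are attained in polynomial time by a method of moments. This answers a question of Steinhardt and Liang. The proofs rest on a stability inequality for sums of zero-free analytic functions.

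## 1 Introduction

Can a classifier's outputs on unlabeled data reveal how good those outputs are? Steinhardt and Liang (2016) showed that the risk can be estimated without labels if the input splits into three known views that are independent given the label. Their guarantee needs no parametric model and no relation between training and test data. However, it needs exact independence and a known split. They closed by asking whether dependent views can be used, and how the degree of dependence affects the number of views required.

We answer this question, and we also remove the need to know the views. Suppose that each logit is a normalized sum of $n$ bounded terms which, given the label, have dependence of degree $\Delta$. For instance, each term may depend arbitrarily on about $\Delta$ others, through an unknown graph that changes with the class. We observe only the logits on $m$ unlabeled examples. We work in the regime where the gap between class means is comparable to the spread allowed within a class, so labels cannot in general be recovered by clustering.

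Write $N=n/\Delta$. For two classes, we prove that the best possible error is
$$
\exp(-\Theta(\Phi)),\qquad \Phi=\frac{\log m}{\log N}\,\log\Big(1+\frac{\sqrt N\log N}{\log m}\Big).\tag{1}
$$
Three cases are worth singling out; in the last two we prove sharper statements than (1).

- With unlimited data the error is $\exp(-\Theta(\sqrt N))$. Thus $\Theta(\Delta\log^2(1/\epsilon))$ views are necessary and sufficient for error $\epsilon$.
- If $N=(\log m)^\beta$ with $\beta>2$, the error is $m^{-1/2+1/\beta+o(1)}$.
- If $N$ is any positive power of $m$, the error is $\Theta(m^{-1/2})$, as it would be with labels.

The natural approach is to approximate each class by a Gaussian. That approximation is generally accurate only to order $N^{-1/2}$, so it calls for about $\Delta/\epsilon^2$ views. Exponentially fewer turn out to suffice.

The reason lies in the complex zeros of the moment generating function of a logit. Within class $j$, weak dependence keeps this function from vanishing in a disc of radius $\sqrt N$, so it can be written there as $e^{g_j(t)}$. Now try to explain the same data by relabeling an $\epsilon$ fraction of class 2 as class 1. The new class has a generating function proportional to $e^{g_1}+\epsilon e^{g_2}$. If $g_2-g_1\approx\lambda t$, this vanishes at distance about $\lambda^{-1}\log(1/\epsilon)$ from the origin. So the relabeling destroys weak dependence unless $\epsilon$ is exponentially small in $\sqrt N$. The main work is to extend this conclusion to every competing explanation, and to make it stable under sampling noise.

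Section 2 gives the framework, the main theorems and the algorithm. Section 3 treats other losses and wider margins, and Section 4 turns to learning. Complete proofs are in the appendices.

**Related Work.** Estimating error rates without labels goes back at least to Dawid and Skene (1979), and Donmez et al. (2010) formulated the general problem. Methods that allow dependence typically observe the individual views and impose a particular structure, such as latent groups (Jaffe et al., 2016), a sparse graphical model (Varma et al., 2019), or an Ising model (Balasubramanian et al., 2026). Choosing the wrong structure can bias the estimate (Albert and Dodd, 2004).

The closest estimator to ours is that of Balasubramanian et al. (2011), which also uses only the classifier's output. They motivate a Gaussian model by central limit theorems for dependent sums, such as that of Rinott (1994). They prove consistency when the classes are exactly Gaussian and the class probabilities, or their order, are known. We make no Gaussian assumption and obtain rates for finite $n$.

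Absence of zeros is a classical measure of weak dependence in statistical physics (Dobrushin and Shlosman, 1987). Its connection with cumulant bounds and normal approximation is well established (Lebowitz et al., 2016; Michelen and Sahasrabudhe, 2019; Döring et al., 2022). Fraiman et al. (2024, Theorem 3.3) used a theorem of Borel (1897) to show that mixtures are identifiable when the characteristic functions of the components are entire and have no zeros at all. That hypothesis fails for every nonconstant bounded variable. Our upper bounds are a quantitative counterpart for a finite disc. They use the Wronskian method of Bloch (1926) and Cartan (1928). Our lower bounds use a discrete version of the approximants of Hermite (1873).

## 2 Framework and Estimation Algorithm

Let $(x,y)\sim p^*$, where $x=(x_1,\dots,x_n)$ and $y\in\{1,\dots,k\}$. We first define the degree of dependence.

**Definition 1.** The views $x_1,\dots,x_n$ have *dependence at most* $\Delta\ge1$ if
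$$
\mathbf E\exp\Big(z\sum_{v=1}^n f_v(x_v)\Big)\ne0
$$
for all measurable functions $f_v$ with values in $[-1,1]$ and all complex $z$ with $|z|<1/\Delta$.

This condition covers several familiar structures.

**Example 1 (Independent Groups).** Suppose that the views fall into independent groups of size at most $\Delta$. The expectation factors over the groups. In each factor the exponent has imaginary part less than $1$ in absolute value, so the factor has positive real part. Hence the dependence is at most $\Delta$.

**Example 2 (Dependency Graphs).** Suppose that there is a graph of maximum degree $D$ on the views, such that disjoint sets with no edge between them are independent. The $l$th cumulant of $\sum_vf_v(x_v)$ then has modulus at most $n(2D+2)^{l-1}l^{l-2}$ (Féray et al., 2016, Chapter 9). So the cumulant series converges for $|z|<1/(2e(D+1))$, and its exponential is the expectation above. The dependence is at most $2e(D+1)$.

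Our last example shows that no two views need be independent.

**Example 3 (Markov Chains).** Suppose that, in some unknown order, the views are functions of successive states of a Markov chain. Suppose that any two rows of each transition kernel are within $1-\alpha$ in total variation. Then the dependence is at most $32/\alpha^2$ (see Appendix E).

A *score* is a function of the form $(n\Delta)^{-1/2}\sum_v f_v(x_v)$ with $|f_v|\le1$. This normalization keeps the variance within each class bounded.

**Assumption 1 (Dependent views).** Given each value of $y$, the views have dependence at most $\Delta$. The model's logits $s_1(x),\dots,s_k(x)$ are scores.

We study the log loss $A(x)-s_y(x)$, where $A(x)=\log\sum_ie^{s_i(x)}$. Put $\pi_j=p^*(y=j)$ and $M_{ij}=\mathbf E[s_i\mid y=j]$. The risk is
$$
\mathcal R=\mathbf E[A(x)]-\sum_j\pi_jM_{jj}.\tag{2}
$$

**Assumption 2 (Informative logits).** We have $\pi_j\ge\pi_{\min}$ and $|M_{ij}|\le B$. For some known weights with $\sum_i|w_i|\le1$, the *probe* $S=\sum_iw_is_i$ satisfies
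$$
\mathbf E[S\mid y=j+1]-\mathbf E[S\mid y=j]\ge\lambda\qquad(1\le j<k).
$$

For two classes we can take $S=(s_2-s_1)/2$. The assumption then says that the mean margin is larger on class 2 than on class 1.

**Caveat: Class order.** Unlabeled data cannot name the classes; Assumption 2 names them by the order of their means. If this order is unknown, our algorithm recovers $\pi$ and $M$ up to a permutation of the classes. This determines the *optimistic risk* of Steinhardt and Liang, the minimum over relabelings. For that purpose it is enough that the columns of $M$ be separated, since random weights then give separated means with high probability. The matrix $M$ need not have full rank.

Fix $k\ge2$, $\lambda>0$, $0<\pi_{\min}\le1/(2k)$ and $B\ge5k\lambda+1$. Throughout, $c$ and $C$ denote positive constants that depend only on these four numbers and may change from line to line. Put $N=n/\Delta$.

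Let $\epsilon^*$ be the minimax error from $m$ independent unlabeled logit vectors. That is, $\epsilon^*$ is the infimum of all $\epsilon$ for which some estimator is within $\epsilon$ of $\mathcal R$ with probability at least $3/4$ whenever Assumptions 1 and 2 hold.

**Theorem 1.** *For all $N,m\ge C$, with $\Phi$ as in (1),*
$$
\exp(-C\Phi)\le\epsilon^*\le\exp\Big(-\frac{c\,\Phi}{(\log\Phi)^{k-2}}\Big).
$$

**Theorem 2.** *Let $m\to\infty$.*

*(a) Suppose that $N=(\log m)^{\beta+o(1)}$. If $0<\beta\le2$, then $\epsilon^*=m^{-o(1)}$. If $\beta>2$, then*
$$
m^{-\alpha_k'-o(1)}\le\epsilon^*\le m^{-\alpha_k+o(1)},\qquad
\alpha_k=\frac{\beta-2}{2\beta}\Big(\frac{\beta-2}{\beta-1}\Big)^{k-2},\quad
\alpha_k'=\frac{\beta-2}{2(\beta+k-2)}.
$$
*In particular, $\epsilon^*=m^{-1/2+1/\beta+o(1)}$ when $k=2$.*

*(b) If $N\ge m^\zeta$ for a fixed $\zeta>0$, then $\epsilon^*=\Theta(m^{-1/2})$.*

In both theorems, Algorithm 1 below attains the upper bound with $\mathrm{poly}(m)$ arithmetic operations, and it estimates $\pi$ and $M$ to the same accuracy. The lower bounds hold already for independent groups. If $\Delta\ge2$, they also hold, over the whole class of Assumption 1, for estimators that observe every view. So in the worst case, seeing the views does not improve these rates.

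Let us interpret the bounds. As $m\to\infty$, $\Phi$ increases to $\sqrt N$. Error $\epsilon$ therefore requires order $\Delta\log^2(1/\epsilon)$ views, and this many suffice up to a factor $(\log\log(1/\epsilon))^{2k-4}$. Doubling the dependence has the same effect as halving the number of views.

Views can also be traded for samples. With two classes and $\Delta\log^\beta(1/\epsilon)$ views, where $\beta>2$, the sample complexity is $\epsilon^{-2\beta/(\beta-2)+o(1)}$. For $k\ge3$ the two exponents in Theorem 2 differ, but both equal $\frac12-\frac k{2\beta}+O(\beta^{-2})$.

**The algorithm.** Put $R=\sqrt N$ and $L=\log m$. Call $\omega=(\pi_j,g_j)_{j\le k}$ *admissible* if $\pi$ is a probability vector with entries at least $\pi_{\min}$, and the $g_j$ are real power series satisfying
$$
g_j(t)=\mu_jt+\sum_{l\ge2}c_{jl}t^l,\qquad |\mu_j|\le B,\quad \mu_{j+1}-\mu_j\ge\lambda/4,\quad |c_{jl}|\le2R^{2-l}.\tag{3}
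$$
Write $F_\omega=\sum_j\pi_je^{g_j}$. Summing the series gives
$$
|g_j(t)|\le B|t|+4|t|^2\qquad(|t|\le R/2).\tag{4}
$$

**Lemma 1.** *Under Assumption 1, let $S$ be any score. Then $g_j(t)=\log\mathbf E[e^{tS}\mid y=j]$ is analytic for $|t|<R$, and its $l$th Taylor coefficient has modulus at most $2R^{2-l}$.*

*Proof.* By Definition 1, the expectation does not vanish for $|t|<\sqrt{n\Delta}/\Delta=R$. Since $|S|\le R$, we have $\operatorname{Re}g_j\le R^2$ on this disc, and $g_j(0)=0$. Carathéodory's coefficient inequality gives the bound. ∎

Let $\eta=\lambda/(4B)$, $S_0=S$ and $S_i=(S+\eta s_i)/2$ for $1\le i\le k$. Each $S_i$ is a score whose class means are bounded by $B$ and increase in steps of at least $\lambda/4$. By Lemma 1, its moment generating function is $F_\omega$ for an admissible $\omega$. We fit $\omega$ to the empirical moments.

---

**Algorithm 1.** Estimating $\mathcal R$ from unlabeled logits. Here $C_0$ is a large constant.

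1. Discard samples, if necessary, so that $L\le R^{3/2}$. Set $p=\lceil\log_2m\rceil$ and $d=\lceil10+5L/\log R\rceil$.
2. For each $i=0,\dots,k$, compute the empirical moments $\hat a_1,\dots,\hat a_p$ of $S_i$. Find an admissible $\tilde\omega$, with each $\tilde g_j$ a polynomial of degree at most $d$, such that
$$
|F_{\tilde\omega}^{(l)}(0)-\hat a_l|\le2(C_0l)^{l/2}m^{-1/2}\qquad(1\le l\le p).\tag{5}
$$
Call its means $\hat\mu^{(i)}_j$. Let $\hat\pi$ be the weights found for $i=0$.
3. Set $\hat M_{ij}=(2\hat\mu_j^{(i)}-\hat\mu_j^{(0)})/\eta$.
4. Output the empirical mean of $A$ minus $\sum_j\hat\pi_j\hat M_{jj}$.

---

**Proof outline.** We must show that $F_\omega$ nearly determines $\omega$. Suppose that $k=2$ and $F_\omega=F_{\tilde\omega}$. Then
$$
h_1e^{g_1}+h_2e^{g_2}=0,\qquad\text{where } h_j=\tfrac12\big(\tilde\pi_je^{\tilde g_j-g_j}-\pi_j\big)
$$
measures the error in class $j$. A preliminary argument shows that the $h_j$ are bounded on a disc of radius comparable to $R$. Differentiating the identity gives
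$$
g_2'-g_1'=h_1'/h_1-h_2'/h_2.
$$
Average this over a circle of radius comparable to $R$. The left side gives $\mu_2-\mu_1$. If the $h_j$ have size $e^{-r}$ near the origin, they have $O(r)$ zeros, and the right side gives $O(r/R)$. Hence $r\gtrsim\lambda R$.

With sampling noise, or with more classes, we replace this identity by a Wronskian and compare its size on three circles (Appendices B and C). For the lower bounds, we perturb real-rooted generating polynomials so that the changes in different classes cancel to high order (Appendix D).

## 3 Extensions

The proofs control the whole function $\pi_je^{g_j}$ near the origin. This has several consequences.

**Extension 1 (Accuracy and Other Bounded Losses).** Consider the setting of Theorem 2(a) with $\beta>2$, and let $\tau=\sqrt L\log L$. Suppose that the characteristic function $\varphi_j$ of $S$ in each class satisfies
$$
\int_{|t|>\tau}|\varphi_j(t)|\,dt\le1/m.
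$$
If $S$ lies in a known lattice of span $a\le2R$, we restrict the integral to $|t|\le\pi/a$. Then *the joint law of $(S,y)$ can be estimated to within $m^{-\alpha_k+o(1)}$ in total variation.*

Indeed, by (12) in Appendix C, $\tilde\pi_je^{\tilde g_j(it)}$ is within $m^{-\alpha_k+o(1)}$ of $\pi_j\varphi_j(t)$ for real $|t|\le\tau$. Apply Fourier inversion over this range, intersected with $|t|\le\pi/a$ in the lattice case, and restrict the result to $[-R,R]$. The $L^1$ error is at most $CR(\tau m^{-\alpha_k+o(1)}+1/m)$, and $R\tau=m^{o(1)}$.

The tail condition holds for large $m$ if, for example, $S$ is a rescaled count of conditionally independent binary votes with variance $\sigma_j^2\ge c$. In that case $|\varphi_j(t)|\le\exp(-2\sigma_j^2t^2/\pi^2)$ for $|t|\le\pi/a$. So anonymous vote totals determine the accuracy of every threshold rule at this rate.

**Extension 2 (Exponential Loss).** For two classes, let the loss be $e^{S}$ when $y=1$ and $e^{-S}$ when $y=2$. The risk is $\pi_1e^{g_1(1)}+\pi_2e^{g_2(-1)}$. Appendix C bounds the error in $\log\pi_j+g_j$ uniformly on the unit disc. Hence the plug-in estimate satisfies the upper bounds of both theorems.

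**Extension 3 (Wide Margins).** Suppose that Assumption 2 holds with $(\Gamma\lambda,\Gamma B)$ in place of $(\lambda,B)$, for a known integer $\Gamma\ge1$. Pad the input with constant views until there are $\Gamma^2n$ of them. The functions $s_i/\Gamma$ are then scores satisfying the original assumptions. So our upper bounds hold with $N$ replaced by $\Gamma^2N$ and the error multiplied by $\Gamma$.

## 4 From Estimation to Learning

We now minimize the risk over a family of models with logits $\theta^\top\phi(x,i)$, where $\theta\in\mathbf R^D$. Suppose that each coordinate of each $\phi(\cdot,i)$ is a score with class means bounded by $B$. Suppose also that a seed model supplies a probe $S$ as in Assumption 2. Following Steinhardt and Liang, we write
$$
\mathcal R(\theta)=\mathbf E[A(\theta;x)]-\theta^\top\bar\phi,\qquad \bar\phi=\sum_j\pi_j\mathbf E[\phi(x,j)\mid y=j].
$$
Only $\bar\phi$ involves the labels. Let $\hat A(\theta)$ be the empirical mean of $A(\theta;x)$. Let $\epsilon_A$ be its largest deviation from $\mathbf E[A(\theta;x)]$ over the $\ell^1$ ball $\Theta$ of radius $\varrho$.

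**Corollary 1.** *Let $\epsilon$ be any of the upper bounds in Theorems 1 and 2. From $O(m\log(2D/\delta))$ unlabeled samples we can compute $\hat\theta$ such that, with probability at least $1-\delta$,*
$$
\mathcal R(\hat\theta)\le\min_{\theta\in\Theta}\mathcal R(\theta)+C\varrho\epsilon+2\epsilon_A.
$$

*Proof.* Run Algorithm 1 with the feature coordinates in place of the $s_i$, and take medians over $O(\log(2D/\delta))$ independent batches. This gives $\hat\phi$ within $C\epsilon$ of $\bar\phi$ in every coordinate. On $\Theta$, the convex function $\hat A(\theta)-\theta^\top\hat\phi$ is then within $C\varrho\epsilon+\epsilon_A$ of $\mathcal R(\theta)$. Let $\hat\theta$ minimize it. ∎

## 5 Discussion

We have shown that a polylogarithmic number of hidden, dependent views can stand in for three observed, independent ones. The price is an error floor that is exponentially small in $\sqrt{n/\Delta}$, up to logarithmic factors in the exponent when $k\ge3$. No estimator avoids this floor.

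The results have limits. A latent factor that moves all the views together can make $\Delta$ comparable to $n$, and then we obtain nothing. The constants are not explicit, because Lemma 3 uses compactness. The algorithm relies on a general solver for polynomial inequalities, and we have not evaluated it empirically. Two questions remain.

**Open question.** For $k\ge3$, can the factor $(\log\Phi)^{k-2}$ be removed from Theorem 1, and what is the exact exponent in Theorem 2(a)?

**Open question.** If $M$ is well conditioned, can the dependence on $k$ be made polynomial?

## A Details of the Moment Fit

In the appendices, $\|f\|_T=\max_{|t|\le T}|f(t)|$. We repeatedly use Hadamard's three-circles theorem, which says that $\log\|f\|_T$ is convex in $\log T$.

**Lemma 2.** *Let $\omega$ be the true parameter of one of the scores $S_i$. Suppose that $R,m\ge C$ and $L\le R^{3/2}$. With probability at least $1-1/(8k+8)$, step 2 of Algorithm 1 has a solution, and every solution satisfies*
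$$
\|F_{\tilde\omega}-F_\omega\|_T\le e^{CT^2}m^{-1/2}\qquad(1\le T\le R/4).\tag{6}
$$

*Proof.* **Moments.** Any score $S$ with class means bounded by $B$ satisfies $\mathbf Ee^{tS}\le e^{B|t|+4t^2}$ for all real $t$. For $|t|\le R/2$ this follows from Lemma 1, and for larger $|t|$ from $|S|\le R$. Taking $t=\sqrt l$ gives
$$
\mathbf ES^{2l}\le(2l)!\,t^{-2l}\,\mathbf E\cosh(tS)\le(Cl)^l.
$$
By Chebyshev's inequality, the bounds
$$
|\hat a_l-F_\omega^{(l)}(0)|\le(C_0l)^{l/2}m^{-1/2}\qquad(1\le l\le p)
$$
hold except with probability $\sum_l(C/C_0)^l$. This is at most $1/(8k+8)$ if $C_0$ is large. Assume that the bounds hold.

**Feasibility.** Let $\omega_d$ be obtained by truncating each $g_j$ at degree $d$; it is admissible. We have $\sqrt p\le R^{4/5}\le R/2$. So on $|t|\le\sqrt p$, truncation changes $g_j$ by at most $4R^{2-d/5}\le4/m$. Cauchy's estimate at radius $\sqrt l$, together with (4), gives
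$$
|F_{\omega_d}^{(l)}(0)-F_\omega^{(l)}(0)|\le(Cl)^{l/2}/m\qquad(1\le l\le p).
$$
Hence $\omega_d$ solves (5).

**Accuracy.** For any solution, the terms of degree at most $p$ contribute at most
$$
3m^{-1/2}\sum_{l\ge1}\frac{(C_0l)^{l/2}T^l}{l!}\le3m^{-1/2}\sum_{l\ge1}\frac{(CT)^l}{\sqrt{l!}}\le e^{CT^2}m^{-1/2}
$$
to the left side of (6). By (4) and Cauchy's estimate at radius $2T$, the remaining terms contribute at most $e^{CT^2}2^{-p}$. ∎

Since $|A|\le\log k+\max_i|s_i|$, the moment bound also gives $\mathbf EA^2\le C$. So the empirical mean of $A$ has error at most $Cm^{-1/2}$ with probability $7/8$. With probability $3/4$, this and all $k+1$ instances of (6) hold together. The rest of the upper-bound analysis is deterministic.

**Running time.** Feasibility of $s$ polynomial inequalities of degree $D\ge2$ in $v$ real variables can be decided in $(sD)^{O(v)}$ arithmetic operations (Renegar, 1992). Step 2 has $O(d)$ variables and $O(L)$ inequalities of degree at most $p+1$. Since $\log R\ge\frac23\log L$, one decision costs
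$$
L^{O(d)}=\exp\big(O(\log L+L\log L/\log R)\big)=m^{O(1)}.
$$
Bisecting on the coordinates in turn locates a solution to any polynomially small accuracy.

## B Stability of Zero-Free Mixtures

Let $\omega$ and $\tilde\omega$ be admissible, with $R\ge2$. Write $F=F_\omega$, $\tilde F=F_{\tilde\omega}$ and
$$
u_j=\log(\tilde\pi_j/\pi_j)+\tilde g_j-g_j.
$$
The errors in $\pi_j$ and $\mu_j$ are at most $C\|u_j\|_1$. By (4), $\|u_j\|_{R/2}\le CR^2$.

We begin with a coarse estimate, which matches the classes of $\omega$ to those of $\tilde\omega$.

**Lemma 3.** *For every integer $\nu\ge1$ there is a constant $C_\nu$ such that*
$$
\max_j\|u_j\|_1\le C_\nu\big(\|\tilde F-F\|_1+R^{-\nu}\big).
$$

*Proof.* We use the following fact. If $q_j$ are distinct real polynomials vanishing at $0$, and $\sum_jP_je^{q_j}=0$ for polynomials $P_j$, then every $P_j$ is zero. Otherwise one term would dominate as $t\to+\infty$.

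Suppose that the lemma fails. Then there is a sequence of pairs along which $U=\max_j\|u_j\|_1$ satisfies
$$
(\|\tilde F-F\|_1+R^{-\nu})/U\to0.
$$
Since $U$ is bounded, $R\to\infty$ and $\|\tilde F-F\|_1\to0$. By (3), along a subsequence the weights converge, and $g_j,\tilde g_j$ converge uniformly on the unit disc to polynomials $q_j,\tilde q_j$ of degree at most two. The two limiting mixtures are equal, so by the fact above they have the same components and weights. The ordering of the means forces $q_j=\tilde q_j$. Hence $U\to0$.

The Taylor coefficients of $u_j/U$ have modulus at most $1$. Those of degree at least $\nu+2$ have total modulus at most $8R^{-\nu}/U\to0$. So along a further subsequence, $u_j/U$ converges uniformly on the unit disc to a polynomial $P_j$, and $\max_j\|P_j\|_1=1$. Passing to the limit in
$$
\frac{\tilde F-F}{U}=\sum_j\pi_je^{g_j}\frac{e^{u_j}-1}{U}
$$
gives $\sum_j\pi_jP_je^{q_j}=0$ with positive limiting weights. This contradicts the fact. ∎

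Next we show that a Wronskian of two functions cannot cancel much at a large radius.

**Lemma 4.** *Let $a,b,g$ be analytic on $|t|\le8\rho$, with $a,b\not\equiv0$ and $|g'(0)|\ge\lambda/4$. Suppose that $\|a\|_{8\rho}\le e^D\|a\|_\rho$ and $\|b\|_{8\rho}\le e^D\|b\|_\rho$, where $D\ge1$. If $\rho\ge CD$, then*
$$
\|ab'-a'b+g'ab\|_\rho\ge e^{-CD}\|a\|_\rho\|b\|_\rho.
$$

*Proof.* Normalize so that $\|a\|_\rho=\|b\|_\rho=1$, and temporarily rescale the variable so that $\rho=1$.

Choose $|t_0|\le1$ with $|a(t_0)|=1$. By Jensen's formula on $|t-t_0|\le7$, the function $a$ has at most $D/\log(7/4)\le2D$ zeros in $|t-t_0|\le4$. Let $P$ be the monic polynomial with these zeros, and write $a=Pe^\psi$ on that disc.

On $|t-t_0|=7$ we have $|P|\ge1$, so $\operatorname{Re}\psi\le D$ by the maximum principle. Also $\operatorname{Re}\psi(t_0)\ge-2D\log4$. The Borel–Carathéodory inequality now gives
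$$
|\operatorname{Re}\psi|\le CD,\qquad|\psi'|\le CD\qquad\text{on the unit disc.}
$$
Factor $b$ in the same way, and let $z_i$ run over the zeros removed from both functions. There are at most $4D$ of them.

The mean of $\log\big|s-|z_i|\big|$ over $s\in[1/2,1]$ is bounded below by an absolute constant. So for some such $s$ we have $\prod_i\big|s-|z_i|\big|\ge e^{-CD}$. Then $|ab|\ge e^{-CD}$ on the whole circle $|t|=s$.

The mean of $1/(t-z_i)$ over this circle is $0$ if $|z_i|<s$, and $-1/z_i$ otherwise. Hence the means of $a'/a$ and $b'/b$ have modulus at most $CD$. In the original variable, this bound is $CD/\rho$.

The mean of $g'$ over the circle is $g'(0)$. So if $\rho\ge CD$, some point of the circle has $|g'+b'/b-a'/a|\ge\lambda/8$. Multiplying by $|ab|$ proves the lemma. ∎

The following inequality is the main step. It limits the cancellation among the errors of different classes.

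**Proposition 1.** *There is a constant $K\ge1$ with the following property. Let $r\ge1$, $1\le T\le\sqrt r$, $\rho=Kr$ and $16\rho\le Q\le R/2$. Put $\Lambda=\log(Q/(2\rho))$. For $j$ in a nonempty set $J$ of classes, let $h_j$ be analytic on $|t|\le Q$, with*
$$
\|h_j\|_Q\le1,\qquad b_j:=-\log\|h_j\|_T\le r\Lambda.
$$
*Then*
$$
-\log\Big\|\sum_{j\in J}h_je^{g_j}\Big\|_T\le\min_{j\in J}b_j+Cr+\frac{\log(2\rho/T)}{\Lambda}\Big(\sum_{j\in J}b_j+Cr\Big).
$$

*Proof.* For $I\subseteq J$, define the normalized Wronskian
$$
W_I=e^{-\sum_{j\in I}g_j}\operatorname{Wr}\big((h_je^{g_j})_{j\in I}\big)=\det\big[(\partial_t+g_j')^ih_j\big]_{0\le i<|I|,\ j\in I},
$$
with $W_\emptyset=1$. By (4) and Cauchy's estimates,
$$
\|W_I\|_s\le C(2s)^{k^2}\prod_{j\in I}\|h_j\|_{2s}\qquad(1/2\le s\le Q/2).\tag{7}
$$
We have $\|h_j\|_\rho\ge e^{-r\Lambda}$ and $\|h_j\|_Q\le1$. So the three-circles theorem gives
$$
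\|h_j\|_{16\rho}\le16^r\|h_j\|_\rho.\tag{8}
$$

**The middle radius.** We claim that, if $K$ is large enough,
$$
\|W_I\|_\rho\ge e^{-C(r+\log\rho)}\prod_{j\in I}\|h_j\|_\rho,\tag{9}
$$
where $C$ does not depend on $K$. We use induction on $|I|$; the cases $|I|\le1$ are trivial.

Write $I=I_0\cup\{i,j\}$ with distinct $i,j\notin I_0$. Put $a=W_{I_0\cup\{i\}}$ and $b=W_{I_0\cup\{j\}}$. Jacobi's identity for Wronskians reads
$$
ab'-a'b+(g_j'-g_i')ab=\pm W_{I_0}W_I.
$$
By (7), (8) and the induction hypothesis, $a$ and $b$ satisfy the growth condition of Lemma 4 with $D=C(r+\log\rho)$. If $K$ is large, then $Kr\ge CD$ for every $r\ge1$. Also $|g_j'(0)-g_i'(0)|\ge\lambda/4$. Lemma 4 therefore gives
$$
\|W_{I_0}\|_\rho\|W_I\|_\rho\ge e^{-CD}\|a\|_\rho\|b\|_\rho.
$$
Bound $\|W_{I_0}\|_\rho$ above by (7) and (8), and bound $\|a\|_\rho$ and $\|b\|_\rho$ below by the induction hypothesis. This proves (9). From now on $K$ is fixed, so $\log(2\rho)\le Cr$.

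**Three circles.** Let $\Psi(s)=\log\|W_J\|_s$, $\Sigma=\sum_{j\in J}b_j$ and $x=\log(2\rho/T)/\Lambda$. By (9) and (7),
$$
\Psi(\rho)\ge-\Sigma-Cr,\qquad\Psi(Q/2)\le k^2\Lambda+Cr.
$$
Convexity gives
$$
\Psi(T/2)\ge(1+x)\Psi(\rho)-x\Psi(Q/2)\ge-\Sigma-Cr-x(\Sigma+Cr).
$$

**The small radius.** Let $F_J=\sum_{j\in J}h_je^{g_j}$. The Wronskian is unchanged if we replace the function with the smallest $b_j$ by $F_J$. Since $|g_j|\le Cr$ on $|t|\le T$, Cauchy's estimates give
$$
\Psi(T/2)\le Cr+\log\|F_J\|_T-\Sigma+\min_{j\in J}b_j.
$$
Comparing the last two displays completes the proof. ∎

## C Proof of the Upper Bounds

By (2) and Appendix A, it is enough to bound $\max_j\|u_j\|_1$ for admissible pairs satisfying (6).

Suppose that $\|u_j\|_Q\le1$ for all $j$, and set $h_j=\pi_j(e^{u_j}-1)/2$. Then on $|t|\le Q$,
$$
c|u_j|\le|h_j|\le1,\qquad\sum_jh_je^{g_j}=(\tilde F-F)/2.\tag{10}
$$
Given $1\le T\le Q$, put $b_j=-\log\|h_j\|_T\in[0,\infty]$. Proposition 1 uses only the pairwise separation of the means, so we may reindex the classes to make $b_1\le\dots\le b_k$. By (4) and (10), for $1\le l\le k$,
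$$
\Big\|\sum_{j\le l}h_je^{g_j}\Big\|_T\le\|\tilde F-F\|_T+e^{CT^2}\sum_{l<j\le k}e^{-b_j}.\tag{11}
$$

**Proof of Theorem 2(b), upper bound.** Apply Lemma 3 with $\nu\ge1/\zeta$, and (6) with $T=1$. ∎

**Proof of Theorem 2(a), upper bound.** Let $\beta>2$, so that $R=L^{\beta/2+o(1)}$ and no samples are discarded. Fix a small $\xi>0$ and put $Q=R^{1-\xi}$. Lemma 3 gives $\|u_j\|_1=O(R^{-\nu})$ for every fixed $\nu$. Take $\nu>3/\xi$ and interpolate with $\|u_j\|_{R/2}\le CR^2$. This gives $\|u_j\|_Q\le1$ for large $m$.

Take $r=L/\sqrt{\log L}$ and $T=\sqrt r$. Then $r=o(L)$ and $r\Lambda\ge L$. Moreover,
$$
\frac{\log(2\rho/T)}\Lambda\to x:=\frac1{(1-\xi)\beta-2}.
$$
Put $\bar b_j=\min(b_j,L/2)$ for $j\le k$, and $\bar b_{k+1}=L/2$. By (6), the right side of (11) is at most $\exp(-\bar b_{l+1}+o(L))$.

For $l=1$ this gives $\bar b_2\le\bar b_1+o(L)$. For $2\le l\le k$ we claim that
$$
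\bar b_{l+1}\le\bar b_1+x\sum_{j\le l}\bar b_j+o(L).
$$
If $b_l\le L/2$, this is Proposition 1 with $J=\{1,\dots,l\}$. Otherwise $\bar b_{l+1}=\bar b_l$, and it follows from the bound at the previous index.

By induction, $\bar b_{l+1}\le(1+2x)(1+x)^{l-2}\bar b_1+o(L)$ for $l\ge2$. Taking $l=k$ yields
$$
b_1\ge\frac{L}{2(1+2x)(1+x)^{k-2}}-o(L).
$$
As $\xi\to0$, the coefficient of $L$ tends to $\alpha_k$.

Finally, $\tau=\sqrt L\log L$ satisfies $\log(\tau/T)=o(\log(Q/T))$. So one more interpolation, followed by $\xi\to0$, gives
$$
\max_j\|u_j\|_1\le\max_j\|u_j\|_\tau\le m^{-\alpha_k+o(1)}.\tag{12}
$$
This proves the bound. ∎

Theorem 1 needs a version that remains useful when $r$ is close to $Q$.

**Lemma 5.** *Let $C\le Q\le R/2$ and $\chi=(\log Q)^{k-2}$, and suppose that $\|u_j\|_Q\le1$ for all $j$. If $1\le r\le cQ/\chi$ and $\|\tilde F-F\|_1\le Q^{-Cr\chi}$, then*
$$
\max_j\|u_j\|_1\le C(2Kr/Q)^r.
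$$

*Proof.* Take $T=1$ and put $b_{k+1}=-\log\|\tilde F-F\|_1$. Set $r_2=r$ and $r_{l+1}=C_1r_l\log Q$, where $C_1$ is a large constant. We choose the constants in the hypotheses so that $16Kr_k\le Q$ and $b_{k+1}>r_{k+1}$.

By (11) with $l=1$, we have $\min(b_2,b_{k+1})\le b_1+C_2$ for a constant $C_2$. Suppose that $b_1+C_2\le r\log(Q/(2Kr))$. Then the inequality
$$
b_l\le r_l\log\big(Q/(2Kr_l)\big)
$$
holds for $l=2$.

If it holds for some $l$ with $2\le l\le k$, apply Proposition 1 with parameter $r_l$ and $J=\{1,\dots,l\}$. Together with (11), this gives
$$
\min(b_{l+1},b_{k+1})\le C_1r_l\log Q=r_{l+1}.
$$
For $l<k$, it follows that the inequality holds for $l+1$. For $l=k$, it contradicts $b_{k+1}>r_{k+1}$. Hence $b_1>r\log(Q/(2Kr))-C_2$, and (10) finishes the proof. ∎

Write $r_*=L/(2\log R)$, so that $\Phi=r_*\log(1+R/r_*)$. We will use the elementary bounds
$$
(\log2)\min(R,r_*)\le\Phi\le\min(R,L+1).\tag{13}
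$$

**Proof of Theorem 1, upper bound.** If samples are discarded, then $r_*\ge R$ still holds afterwards. So by (13), discarding changes $\Phi$ by at most a constant factor.

Suppose first that $R\ge L^2$. Admissibility is preserved when $R$ is decreased to $L^2$. The proof of (12) with $\beta=4$ gives error $m^{-c}$, which suffices by (13).

Now suppose that $R<L^2$. Then $\|\tilde F-F\|_1\le Ce^{-L/2}\le Ce^{-\sqrt R/2}$. We proceed in three steps.

1. Lemma 3 gives $\|u_j\|_1\le CR^{-3}$. Interpolating with $\|u_j\|_{R/2}\le CR^2$ gives $\|u_j\|_{\sqrt R}\le1$.

2. Lemma 5 with $Q=\sqrt R$ and $r=R^{1/4}$ gives $\|u_j\|_1\le\exp(-R^{1/4})$. Interpolating again gives
$$
\|u_j\|_{R/4}\le CR^2\exp(-cR^{1/4}/\log R)\le1.
$$

3. Apply Lemma 5 with $Q=R/4$ and $r=c_1\min(R,r_*)/\chi$, where $c_1$ is a small constant. Its hypotheses hold because $r_*\ge\sqrt R/(2\log R)$ and $Cr\chi\log Q\le L/4$. For $c_1\le1/(16K)$,
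$$
r\log\frac Q{2Kr}\ge r\log\frac{2R}{\min(R,r_*)}\ge\frac{c\,\Phi}\chi.
$$

Finally, (13) gives $\Phi\ge c\sqrt R/\log R$, so $\chi\le C(\log\Phi)^{k-2}$. ∎

## D Proof of the Lower Bounds

**Proposition 2.** *If $N\ge C$, then for every $m$:*

*(i) $\epsilon^*\ge c\,m^{-1/2}$;*

*(ii) $\epsilon^*\ge e^{-CR}$;*

*(iii) $\epsilon^*\ge c\min\{(cr/R)^r,\ (cr)^{kr/2}m^{-1/2}\}$ for every integer $r$ with $C\le r\le cR$.*

*Proof.* We use Le Cam's two-point method. Suppose that two models have observation laws with $\chi^2$ divergence at most $1/(4m)$. Their $m$-fold products are then within $\frac12\sqrt{e^{1/4}-1}<\frac12$ in total variation. So $\epsilon^*$ is at least half the difference between their risks.

**The models.** Let $n_0=\lfloor N\rfloor$ and $\Delta_0=\max(1,\lfloor\Delta/2\rfloor)$. Take coins $\xi_1,\dots,\xi_{n_0}\in\{\pm1\}$ that are independent given $y$. Copy each coin into $\Delta_0$ views, and make the remaining views constant. By Example 1, the dependence is at most $\Delta$.

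For $\kappa\in\{0,1\}$, the function
$$
S=\kappa+\sigma\sum_i\xi_i,\qquad\sigma=\frac{\Delta_0}{2\sqrt{n\Delta}}\in\Big[\frac1{8R},\frac1{2R}\Big],
$$
is a score: each copied view contributes $\xi_i/2$, and every view contributes a further $\kappa/R$. Set $s_k=S$ and $s_i=0$ for $i<k$, and use $S$ as the probe. Then
$$
\mathcal R=\mathbf E\log(k-1+e^S)-\mathbf E[S\,\mathbf 1\{y=k\}].
$$

Let $q=\lceil4\lambda/\sigma\rceil$, so that $q=\Theta(R)$ and $4\lambda\le\sigma q\le5\lambda$. Let $r\le q$. In class $j$ we use:

- $n_j=(j-1)q$ coins with mean $1$;
- $r$ *adjustable* coins with means in $[0,3/4]$;
- fair coins for the rest.

There are enough coins because $kq\le n_0$. The class means of $S$ lie in $[0,1+5k\lambda]$ and increase by at least $\sigma q/4\ge\lambda$. So Assumption 2 holds whenever all class probabilities are at least $1/(2k)$.

**Observed views.** If the estimator sees the views and $\Delta\ge2$, we permute the coins uniformly at random before copying them. This does not change the law of $(S,y)$. We check that it preserves Definition 1.

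Up to a nonzero factor, the expectation in that definition equals $\mathbf E\prod_iz_i^{\mathbf 1\{\xi_i=1\}}$, where $|\arg z_i|<2\Delta_0/\Delta\le1$. This is a symmetric multi-affine polynomial in the $z_i$. The Grace–Walsh–Szegő theorem (Rahman and Schmeisser, 2002, Section 3.4) says that the value of such a polynomial at points of an open half-plane equals its value at $(z,\dots,z)$ for some $z$ in that half-plane. Here that value is $\prod_i(1-p_i+p_iz)$, with $p_i\in[0,1]$ and $\operatorname{Re}z>0$. It is therefore nonzero.

We will bound the divergence between the laws of the permuted coins. This also bounds the divergence between the laws of $S$, so it covers both observation models.

**Part (i).** Take $r=0$. Starting from uniform class probabilities, move mass $c/\sqrt m$ from class $1$ to class $k$. The divergence is at most $1/(4m)$, even if labels are observed.

The risk changes by $c/\sqrt m$ times
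$$
\mathbf E[\log(1+(k-1)e^{-S})\mid y=k]-\mathbf E[\log(k-1+e^S)\mid y=1].
$$
For $\kappa\in[0,1]$ we have $S\ge0$ with probability at least $1/2$ in class $1$. So the derivative of this expression in $\kappa$ is at most $-1/(2k)$. Its modulus is therefore at least $1/(4k)$ for $\kappa=0$ or for $\kappa=1$.

**Generating polynomials.** To coins with means $a_i$, associate the polynomial $P(w)=\prod_i(1+a_iw)=\sum_lP_lw^l$. After permutation, their density relative to the uniform law on $\{\pm1\}^{n_0}$ is
$$
p_P(\xi)=\sum_lP_l\,e_l(\xi)\Big/\binom{n_0}l,
$$
where $e_l$ is the $l$th elementary symmetric polynomial. This formula is linear in $P$. By orthogonality, for any real $P$ of degree at most $n_0$,
$$
\mathbf E_{\rm unif}\,p_P^2=\sum_lP_l^2\Big/\binom{n_0}l.\tag{14}
$$

In the *base model* the classes are equally likely, and the adjustable coins have means $i/(2r)$ for $i=1,\dots,r$. Let $G$ be the polynomial of these coins, so that class $j$ has polynomial $G(w)(1+w)^{n_j}$. Class $1$ alone shows that the density of the mixture is at least $2^{-r}/k$.

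**Perturbing the base model.** Let $H_1,\dots,H_k$ be real polynomials of degree at most $r$, and put
$$
Z(w)=\sum_jH_j(w)(1+w)^{n_j}.
$$
Suppose that $H_k(0)=1$ and $Z(0)=0$. Write $|H|$ for the sum of the moduli of the coefficients of $H$. Let $\epsilon>0$ satisfy
$$
\epsilon\max_j|H_j|\le\tfrac12(8e)^{-r}.\tag{15}
$$

The polynomial $x^rG(-1/x)=\prod_{i=1}^r(x-i/(2r))$ alternates in sign at the points $x_i=(2i+1)/(4r)$, for $0\le i\le r$. At $x_i$ its modulus is at least
$$
(4r)^{-r}\,i!\,(r-i)!\ge(8e)^{-r}.
$$
By (15), adding $\epsilon x^rH_j(-1/x)$ preserves these signs. So the sum has $r$ real roots in $(0,3/4)$. Equivalently,
$$
G+\epsilon H_j=(1+\epsilon H_j(0))\prod_{i=1}^r(1+\tilde a_{ji}w),\qquad \tilde a_{ji}\in(0,3/4).
$$

In the *perturbed model*, class $j$ has probability $(1+\epsilon H_j(0))/k\ge1/(2k)$ and adjustable means $\tilde a_{ji}$. These probabilities sum to one because $Z(0)=0$. The two mixture densities differ by $(\epsilon/k)p_Z$. By (14),
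$$
\chi^2\le2^r\epsilon^2\sum_lZ_l^2\Big/\binom{n_0}l.\tag{16}
$$

The probability of class $k$ changes by $\epsilon/k$. So for $\kappa=0$ or $\kappa=1$, the term $\mathbf E[S\,\mathbf 1\{y=k\}]$ changes by at least $\epsilon/(2k)$ in modulus. By Cauchy–Schwarz, $\mathbf EA$ changes by at most $C\sqrt{\chi^2}$. Hence the two risks differ by at least
$$
\epsilon/(2k)-C\sqrt{\chi^2}.\tag{17}
$$

**Part (ii).** Take $r=q$, $H_k=1$ and $H_{k-1}=-(1+w)^q$, with all other $H_j=0$. Then $Z=0$, so the two observation laws are identical. Condition (15) allows $\epsilon=\frac12(16e)^{-q}$, and $q=\Theta(R)$.

**Part (iii).** Let $r\le q/2$. We construct polynomials with $H_k(0)=1$ such that
$$
\big|[w^i]H_j\big|\le C^rq^i/i!\qquad\text{and}\qquad Z_l=0\quad(l<kr).\tag{18}
$$

Take the divided difference of $x\mapsto(1+w)^x$ at the $k(r+1)$ distinct nodes $n_j+i$, where $1\le j\le k$ and $0\le i\le r$. The coefficient of $w^l$ in $(1+w)^x$ is a polynomial of degree $l$ in $x$. So the divided difference vanishes at $w=0$ to order at least $k(r+1)-1\ge kr$.

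Grouping the nodes by $j$ writes it as $\sum_j\hat H_j(w)(1+w)^{n_j}$. Here $\hat H_j$ is the divided difference at $0,\dots,r$ of $(1+w)^x\psi_j(x)$, where
$$
\psi_j(x)=\prod_{j'\ne j}\prod_{i=0}^r(x+n_j-n_{j'}-i)^{-1}.
$$
The Leibniz rule and the mean value theorem for divided differences give
$$
\hat H_j(w)=\sum_{i=0}^r\frac{w^i}{i!}\cdot\frac{\psi_j^{(r-i)}(x_{ji})}{(r-i)!}\qquad\text{for some }x_{ji}\in[0,r].
$$

The function $\psi_j$ has $D=(k-1)(r+1)$ poles, each at distance between $q/2$ and $kq$ from every point of $[0,r]$. Up to sign, $\psi_j^{(s)}/s!$ is a sum of $\binom{D+s-1}s\le2^{D+s}$ products of $D+s$ reciprocal signed distances. Hence
$$
|\psi_j^{(s)}|/s!\le(4/q)^{D+s}.
$$
For $j=k$ all the poles lie on one side of $[0,r]$, so the products have a common sign. Therefore $|\hat H_k(0)|\ge(kq)^{-D-r}$. Now $H_j=\hat H_j/\hat H_k(0)$ satisfies (18).

From (18), $|H_j|\le C^r\sum_{i\le r}q^i/i!\le(CR/r)^r$. So (15) holds when $\epsilon\le(cr/R)^r$.

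Comparing coefficients with $e^{kqw}$ gives $|Z_l|\le kC^r(kq)^l/l!$. We also have $\binom{n_0}l\ge(n_0/l)^l$, $l^l\le e^ll!$ and $q^2\le Cn_0$. Substituting in (16),
$$
\chi^2\le C^r\epsilon^2\sum_{l\ge kr}\frac{C^l}{l!}\le\epsilon^2(C/r)^{kr}.
$$
For $r\ge C$, the gap (17) is at least $\epsilon/(4k)$. The divergence is at most $1/(4m)$ when $\epsilon\le(cr)^{kr/2}m^{-1/2}$. This proves (iii). ∎

**Proof of Theorem 1, lower bound.** There are three cases.

- If $R\ge L^2$, then $R/r_*\ge\sqrt R$, so $\Phi\ge L/4$. Use (i).
- If $R<L^2$ and $r_*$ is at most a small constant times $R$, use (iii) with $r=\lceil r_*\rceil$. This is allowed because $r_*\ge L/(4\log L)\ge C$. Since $R^{-r}\le m^{-1/2}$, the minimum in (iii) equals $(cr/R)^r$, which is at least $e^{-C\Phi}$.
- Otherwise $\Phi\ge cR$ by (13). Use (ii). ∎

**Proof of Theorem 2, lower bounds.** Part (b) is (i). If $\beta\le2$, then $\Phi=o(L)$, and Theorem 1 gives $\epsilon^*=m^{-o(1)}$.

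If $\beta>2$, use (iii) with
$$
r=\Big\lfloor\frac L{(\beta+k-2)\log L}\Big\rfloor.
$$
The logarithms of the two terms in the minimum are
$$
-\frac{\beta/2-1}{\beta+k-2}\,L+o(L)\qquad\text{and}\qquad\Big(\frac{k/2}{\beta+k-2}-\frac12\Big)L+o(L).
$$
Both equal $-\alpha_k'L+o(L)$. ∎

## E Details of Example 3

Write $\operatorname{osc}h=\sup_{x,x'}|h(x)-h(x')|$. By coupling, each transition kernel $P$ satisfies $\operatorname{osc}(Ph)\le(1-\alpha)\operatorname{osc}h$. Call a function *good* if it is a nonzero multiple of some $h$ that takes the value $1$ and has $\operatorname{osc}h\le\alpha/4$. A good function never vanishes.

Take such an $h$, and let $|f|\le1$ and $|z|<\alpha^2/32$. Then $e^{zf}h$ is within $2|z|$ of $h$. So $P(e^{zf}h)$ is everywhere within $\alpha/2$ of $1$, and its oscillation is at most
$$
(1-\alpha)\Big(\frac\alpha4+4|z|\Big)\le\frac\alpha4(1-\alpha)\Big(1+\frac\alpha2\Big)\le\frac\alpha4\Big(1-\frac\alpha2\Big).
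$$
Dividing by any one of its values shows that $P(e^{zf}h)$ is good.

Start from the constant function $1$ and integrate out the states from last to first, treating the initial law as a kernel with identical rows. The result is $\mathbf E\exp(z\sum_vf_v(x_v))$. It is good, and therefore nonzero. ∎
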